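# Private Retrieval of Multiple Files under Graph-based Replication: A Square-Root Law for Dense Graphs and Stars

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study information-theoretic private retrieval of $P$ files at once, when $K$ files are placed on $N$ non-colluding servers according to a simple graph, each file being an edge stored at its two endpoints. Existing schemes for this model fetch one file, and repeating them multiplies the download by $P$. We show that on stars, and on graphs with $\Omega(N^2)$ edges, the optimal download is $\Theta(\sqrt{PK})$ files for every $1\le P\le K$. For the complete graph, with $P\to\infty$ and $P=o(K)$, we go further. Under individual privacy the optimal download is $(1+o(1))\sqrt{PK}$, and no simple graph with $K$ edges does asymptotically better. Under joint privacy the leading constant lies between $\sqrt2$ and $2$. Retrieving all files of one undisclosed server of the complete graph costs $(1+o(1))N^{3/2}$. All our schemes have zero error and unit subpacketization. The converse bounds allow nonlinear schemes and any subpacketization.

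## I. Introduction

Suppose a client needs some files from a database held by $N$ servers, and no single server should find out which ones. This is the problem of private information retrieval (PIR) [1], [2]. A scheme is judged by its download, measured in files, and by its subpacketization $L$, the number of bits per file on which it operates.

In graph-based replication [3], the servers are the vertices of a graph, and each of the $K$ files is an edge stored at its two endpoints. Storage is cheap in this model, but privacy is expensive. One file costs a download of $\Theta(\sqrt K)$ on the star and $\Theta(N)$ on the complete graph [4]. Much work has gone into the constants in these bounds [4]–[8].

Our starting point is the pair of schemes with $L=1$ due to Shanbhag and Krishnan [8]. Their star scheme downloads about $\sqrt K$ files as side information and uses them to decode a single file. Their scheme for general graphs tosses one coin per server, rather than one per file, and cancels all interference in a single sum. Both suggest that the same answers could be put to more than one use. We therefore ask: *must the price of privacy on a graph be paid again for every file?*

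For dense graphs and stars the answer is no, and the download grows only as the square root of the number $P$ of desired files. The reason, for dense graphs, is that $k$ coins per server produce about $k^2/2$ interference-free sums from $k$ answer bits per server.

We consider two standard privacy requirements. *Joint privacy* hides the desired set [9]. *Individual privacy* hides, for each file, whether it is desired [10]. Our contributions and the organization of the paper are as follows (see also Table I).

- Section II gives the model. Section III gives a jointly private scheme for stars with download at most $2\sqrt{PK}+1$.
- Section IV gives a jointly private scheme for every simple graph with download $N(\sqrt{2P}+O(\log 2P))$.
- Section V gives a scheme for the complete graph based on affine planes. For $P\to\infty$ and $P=o(K)$, it achieves download $(1+o(1))\sqrt{PK}$ under individual privacy. A variant retrieves all files of one undisclosed server with download $(1+o(1))N^{3/2}$.
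- Section VI proves converse bounds. They show that both results of Section V are asymptotically optimal, and that Sections III and IV are order-optimal for stars and dense graphs respectively. In the same range of $P$, joint privacy on the complete graph costs at least $\sqrt2-o(1)$ times as much as individual privacy. Section VII lists what remains open.

**Table I.** Download in files, with factors $1+o(1)$ suppressed. The first three rows assume $P\to\infty$ and $P=o(K)$. The last assumes $N\to\infty$.

| Setting | Repeating a one-file scheme, or downloading everything | Achievable here, $L=1$ | Converse here, any $L$ |
|---|---|---|---|
| Star, joint privacy | $\min(K,\,2P\sqrt K)$ [4], [8] | $2\sqrt{PK}$ | $\sqrt{PK}$ |
| $K_N$, joint privacy | $\min(K,\,3PN/4)$ [7] | $2\sqrt{PK}$ | $\sqrt{2PK}$ |
| $K_N$, individual privacy | $\min(K,\,3PN/4)$ [7] | $\sqrt{PK}$ | $\sqrt{PK}$ |
| $K_N$, all files of one server | $N^2/2$ | $N^{3/2}$ | $N^{3/2}$ |

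*Notation:* We write $[N]=\{1,\dots,N\}$ and $x^+=\max(x,0)$. Logarithms are to base 2. The complete graph on $[N]$ is $K_N$. An edge $\{u,v\}$ is written $uv$, and a set of edges is also viewed as a graph. Sums of files are over $\mathbb F_2$. The null query, to which a server sends no response, is $\phi$.

## II. System Model and Relevant Literature

### A. System model

Let $G=([N],E)$ be a simple graph with $K$ edges. The files $W_{uv}=W_{vu}$, $uv\in E$, are independent and uniform on $\mathbb F_2^L$. Server $v$ stores the files incident to $v$.

The client has a demand set $\Theta\subseteq E$ and sends a query $Q_v$ to each server $v$. The demand and the queries are jointly independent of the files. The answer $A_v$ is a function of $Q_v$ and the files at $v$. Correctness means $H(W_\Theta\mid\Theta,Q_{[N]},A_{[N]})=0$. The download is
$$D=\frac1L\sum_{v}H(A_v\mid Q_v),$$
which for $L=1$ is at most the expected number of answer bits. The rate for $P$ desired files is $P/D$.

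A scheme is *private on a family* $\mathcal F$ of demand sets if, for every $v$, the distribution of $Q_v$ is the same for all $\Theta\in\mathcal F$. We study three requirements.

- **Joint privacy:** the scheme is private on the family of all $P$-subsets of $E$.
- **Individual privacy:** $\Theta$ is a uniformly random $P$-subset of $E$, and $\Pr(e\in\Theta\mid Q_v)=P/K$ for all $e$ and $v$.
- **Node retrieval:** $G=K_N$, and the scheme is private on the $N$ demand sets that consist of all edges at one vertex. An example is reading the adjacency list of an undisclosed vertex.

The infima of $D$, over all schemes and all $L$, are denoted by $D^{\rm joint}_P(G)$, $D^{\rm ind}_P(G)$ and $D^{\rm node}(K_N)$. Clearly $D_P^{\rm ind}(G)\le D_P^{\rm joint}(G)$.

### B. Summary of relevant literature

For $P=1$, Ge et al. [7] show that the optimal download on $K_N$ lies between $(e-2-o(1))N$ and $(3/4+o(1))N$, improving on [4], [6]. On stars, download $(2+o(1))\sqrt K$ is achieved in [4] and, with $L=1$, in [8]. The star with four files is solved in [5]. Recent work relaxes the privacy requirement, still for one desired file [11], [12].

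Banawan and Ulukus [9] studied multi-file retrieval under full replication. With two servers and $P\mid K$, the optimal download there is $2P(1-2^{-K/P})$, which is of order $P$. Individual privacy was introduced in [10] for a single server with side information. We know of no earlier study of multi-file retrieval in the model above.

Several ingredients below are borrowed. The use of null queries follows [13], [8]. The star scheme adapts [8] and the partition-and-code method of [14]. The cancellation in Section IV is the symmetry $x_ux_v=x_vx_u$ that also underlies product-matrix regenerating codes [15] and Kalai's hyperconnectivity matroid [16]. Our converse starts from the chain-rule argument of [4], [7], in which the files of the servers are revealed one server at a time.

## III. A Multi-File Scheme for Star Graphs

The star has a hub, which stores $W_1,\dots,W_K$, and $K$ spokes, with spoke $i$ storing $W_i$.

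**Theorem 1.** *For the star with $K$ files and every $1\le P\le K$, there is a jointly private scheme with $L=1$ and $D\le 2\sqrt{PK}+1$.*

### A. Queries and responses

Put $r=\lceil\sqrt{PK}\rceil\ge P$. The client gives each file an independent uniform label in $[r]$ and sends the labels to the hub. The hub returns the sum of each of the $r$ label classes.

In each class that contains a desired file, the client picks one desired file as representative. It requests all other files of that class from their spokes.

Spoke $i$ is needed only if it shares its label with a desired file other than $W_i$. Its probability $p_i(\Theta)$ of being needed is therefore at most $P/r$. When it is not needed, the client requests $W_i$ anyway, with the conditional probability that brings the total request probability to exactly $P/r$.

### B. Correctness, privacy and download

Each representative is recovered from its class sum, and every other desired file is downloaded directly. The hub sees uniform labels, and each spoke is contacted with probability $P/r$, whatever $\Theta$ is. Finally, $D\le r+KP/r\le2\sqrt{PK}+1$. This proves Theorem 1.

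## IV. A Multi-File Scheme for General Graphs with $L=1$

**Theorem 2.** *For every simple graph on $N$ vertices and every $1\le P\le K$, there is a jointly private scheme with $L=1$ and*
$$D\le N\left(\sqrt{2P}+8\log P+30\right).$$

**Remark (Comparison with prior work).** Repeating the scheme of [7] costs $(3/4+o(1))PN$. For large $N$, Theorem 2 is better once $P\ge140$. The lower-order terms have not been optimized.

It suffices to treat $K_N$, since absent files can be set to zero. The key ideas are as follows.

- Each server is assigned a random linear form in $k$ variables, and its answer is also read as a linear form.
- Multiplying the two and adding over all servers gives a quadratic form from which every undesired file has cancelled.
- This form has $\binom{k+1}2$ coefficients, so $k\approx\sqrt{2P}$ leaves room for $P$ files.

### A. Preliminaries

We first allow the client to fail. A *tentative scheme* for a family $\mathcal F$ has $L=1$, is private on $\mathcal F$, and has answer lengths determined by the queries. It is correct outside a *failure event*, which depends only on $\Theta$ and the client's randomness. Its *cost* is the expected number of answer bits.

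Simply resampling after a failure would bias the queries. The next lemma, proved in Appendix A, removes failures while keeping perfect privacy.

**Lemma 1.** *Let $\mathcal F$ be a family of sets of at most $P$ edges of $K_N$, and let $\varepsilon=1/(256P^3)$. Suppose a tentative scheme for $\mathcal F$ has cost $C$ and fails with probability at most $\varepsilon$ for each $\Theta\in\mathcal F$. Then there is a zero-error scheme with $L=1$, private on $\mathcal F$, with*
$$D\le\frac{C+N/P}{1-2\varepsilon}.$$

The tentative scheme of this section has the following guarantee.

**Lemma 2.** *Let $P,t\ge1$ be integers, and put $m=\lceil\sqrt{P/2}\rceil$ and $k=2(m+1+t+\lceil\log P\rceil)$. There is a tentative scheme for all sets of at most $P$ edges of $K_N$ in which each server returns $k$ bits and the failure probability is at most $3\cdot2^{-t}$.*

### B. Query generation

Hakimi's theorem [17] states that a graph has an orientation with all out-degrees at most $m$ if and only if every vertex set $S$ spans at most $m|S|$ edges. In $\Theta$, a set $S$ spans at most $\min(P,|S|^2/2)\le|S|\sqrt{P/2}$ edges. The client can therefore choose one endpoint of each desired edge as its *owner*, so that no server owns more than $m$ edges.

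Identify $\mathbb F_2^k$ with the linear forms in the polynomial ring $\mathbb F_2[z_1,\dots,z_k]$. The client draws independent uniform forms $x_v$, one for each server. If $v$ owns $vu$, it draws a further independent uniform form $y_{vu}$. For all other ordered pairs it sets $y_{vu}=0$. The query to server $v$ is
$$Q_v=(x_u+y_{vu})_{u\ne v}.$$

### C. Responses and privacy

Server $v$ returns the $k$ bits
$$A_v=\sum_{u\ne v}(x_u+y_{vu})W_{vu}.$$
The entries of $Q_v$ are independent and uniform for every $\Theta$, because the $x_u$ are. Hence the scheme is private.

### D. Correctness

The client computes
$$\sum_v x_vA_v=\sum_{uv\in E}(x_vx_u+x_ux_v)W_{uv}+\sum_{v\text{ owns }vu}x_vy_{vu}W_{vu}=\sum_{v\text{ owns }vu}x_vy_{vu}W_{vu}.$$
It recovers all desired files if the quadratic forms $x_vy_{vu}$ are linearly independent. Otherwise it declares failure.

**Example 1.** Let $N=6$, $k=2$ and $\Theta=\{14,25,36\}$, with owners $1,2,3$. Suppose the client draws $(x_1,y_{14})=(z_1,z_1)$, $(x_2,y_{25})=(z_2,z_2)$ and $(x_3,y_{36})=(z_1,z_2)$. Whatever $x_4,x_5,x_6$ are,
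$$\sum_vx_vA_v=W_{14}z_1^2+W_{25}z_2^2+W_{36}z_1z_2 .$$
In this run, two bits from each server yield three files. $\square$

We now bound the failure probability. Let $p_s$ be the probability that $\sum_{i=1}^sx_iy_i=0$ for independent uniform linear forms $x_i,y_i$.

Condition on $x_1,\dots,x_s$, and let $\rho$ be their rank. After a change of variables they span $z_1,\dots,z_\rho$. The sum is then uniform on the span of the quadratic monomials that involve one of these variables, which has dimension $\rho k-\binom\rho2$. This space can only grow with $s$, so $p_s$ is non-increasing.

For $s\le k$, the rank equals $\rho$ with probability at most $\binom s\rho2^{-(s-\rho)(k-\rho)}$, since some $\rho$ of the forms must span the others. Also
$$(s-\rho)(k-\rho)+\rho k-\binom\rho2=sk-s\rho+\frac{\rho^2+\rho}2\ge sk-\frac{s^2}2\ge\frac{sk}2 .$$
Summing over $\rho$ and using monotonicity gives, for all $s\ge1$,
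$$p_s\le2^{-\min(s,k)(k/2-1)}.$$

Take a nonempty $\Theta'\subseteq\Theta$ whose edges have $s$ distinct owners. Grouping terms by owner shows that its quadratic forms sum to zero with probability $p_s$. There are at most $(P2^m)^s$ such sets for each $s$, and at most $2^P$ in total. Thus
$$\Pr(\text{failure})\le\sum_{s=1}^k\left(P\,2^{m+1-k/2}\right)^s+2^{P-k(k/2-1)}\le2^{1-t}+2^{-2t}\le3\cdot2^{-t},$$
where we used $k(k/2-1)\ge2m^2+2t\ge P+2t$. This proves Lemma 2.

### E. Download

Take $t=\lceil3\log P\rceil+10$. Then $3\cdot2^{-t}\le1/(256P^3)$ and $k\le\sqrt{2P}+8\log P+28$. Lemma 1 gives $D\le N(k+1)(1+4\varepsilon)\le N(k+2)$, which proves Theorem 2.

## V. An Asymptotically Optimal Scheme for Complete Graphs

**Theorem 3.** *On $K_N$ there are zero-error schemes with $L=1$ and the following properties.*

*(a) Let $P\to\infty$, and let $\Delta\ge1$ be an integer with $\Delta=o(\sqrt P)$. One scheme is private on the family of all $P$-edge demand graphs of maximum degree at most $\Delta$, and has $D\le(1+o(1))N\sqrt{P/2}$.*

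*(b) If $P\to\infty$ and $P=o(K)$, one scheme is individually private and has $D\le(1+o(1))\sqrt{PK}$.*

*(c) As $N\to\infty$, one scheme performs node retrieval with $D\le(1+o(1))N^{3/2}$.*

The scheme for (a) saves a factor of two over Theorem 2. Its key ideas are as follows.

- Servers are mapped to random points of an affine plane. Each server returns one sum for each of about half of the lines through its point.
- Along any line, the undesired files cancel. Each line can therefore carry one desired file.
- A random rounding sends almost all desired files to different lines, without changing the distribution seen by any one server. Lemma 2 collects the few that remain.

Subsections A–E prove (a). Subsections F and G deduce (b) and (c).

### A. Preliminaries

Put $g=\lceil\sqrt{P/2}/\Delta\rceil$ and $d=g\Delta$, and let $q$ be the smallest prime with $q\ge2d$. Fix a set $\mathcal D$ of $d$ of the $q+1$ directions of the plane $\mathbb F_q^2$. From now on, a *line* is one of the $dq$ lines with direction in $\mathcal D$. Put $\kappa=d(q-1)/q^2\le1/2$.

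We have $g\to\infty$ and $d=(1+o(1))\sqrt{P/2}$. By the prime number theorem, $q=(2+o(1))d$. Hence
$$\kappa\to\tfrac12,\qquad P\le dq=(1+o(1))P.$$

We use two standard facts.

1. In a network with integer supplies and capacities, the polytope of feasible flows has integral vertices [18].
2. If a function of independent variables changes by at most $c_i$ when the $i$th variable is changed, then it exceeds its mean by more than $a$ with probability at most $\exp(-2a^2/\sum_ic_i^2)$. This is McDiarmid's inequality [19].

### B. Query generation

The query to server $v$ assigns to each file $W_{vu}$ a label, which is either a direction in $\mathcal D$ or *blank*.

*Step 1: Undesired files.* Draw independent uniform points $h(v)\in\mathbb F_q^2$. Let $uv\notin\Theta$. If $h(u)\ne h(v)$ and the direction joining them lies in $\mathcal D$, label the file with this direction at both endpoints. Otherwise label it blank at both.

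*Step 2: Owners and bundles.* Treat the edges $uv\in\Theta$ independently of each other and of $h$. The owner of $uv$ is $u$ with probability $\kappa$, is $v$ with probability $\kappa$, and otherwise there is none. A desired file is blank at any endpoint that does not own it.

Give each owned edge an independent uniform *provisional* label in $\mathcal D$. A *bundle* is a maximal set of edges with the same owner and the same provisional label. Server $v$ owns $b_v\le\Delta$ bundles.

*Step 3: Colors.* List the bundles owner by owner, and color them cyclically with $1,\dots,\Delta$. Bundles with the same owner get different colors. Each color is used at most $\lceil P/\Delta\rceil\le gq$ times.

Independently of everything so far, split $\mathcal D$ uniformly at random into classes $\mathcal D_1,\dots,\mathcal D_\Delta$ of size $g$.

*Step 4: Final labels.* For a line $\ell$ with direction in $\mathcal D_r$, let $X_\ell$ be the number of bundles of color $r$ whose owner is mapped to a point of $\ell$. Summing over the lines with direction in $\mathcal D_r$, put
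$$\Lambda_r=\sum_\ell(X_\ell/g-1)^+.$$

Build a network for color $r$ as follows.

- Each bundle of color $r$, with owner $v$, supplies one unit. It has an arc of capacity one to each of the $g$ lines through $h(v)$ with direction in $\mathcal D_r$.
- Each line has an arc of capacity one to the sink, and an uncapacitated arc to a common overflow node.
- The overflow node has an arc of capacity $\lceil\Lambda_r\rceil$ to the sink.

Sending $1/g$ along every arc from a bundle to a line extends to a feasible flow. By integrality, this flow is the mean of a random integral flow. The client samples such a flow, independently for each color.

Each bundle thereby selects one line, uniformly among its $g$ options. The direction of that line becomes the label, at the owner, of every file in the bundle.

### C. Responses and correctness

For each $i\in\mathcal D$, server $v$ returns the sum $A_{v,i}$ of its files labeled $i$. For a line $\ell$ with direction $i$, the client forms
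$$Y_\ell=\sum_{v:\,h(v)\in\ell}A_{v,i}.$$
An undesired file occurs in this sum twice or not at all. So $Y_\ell$ is the sum of the desired files in the bundles that selected $\ell$. A desired file is therefore decoded if it forms a bundle by itself and no other bundle selected its line. Call all other desired files *leftover*.

We now bound the number of leftover files. Let $B$ count the desired edges that do not form a singleton bundle. An edge has no owner with probability $1-2\kappa$, and it shares a bundle with probability at most $\Delta/d=1/g$. Hence
$$\mathbb EB\le P(1-2\kappa+1/g).$$
Changing the owner and provisional label of one edge changes $B$ by at most 2. So $B\le\mathbb EB+P^{7/8}$, except with probability at most $\exp(-P^{3/4}/2)$.

Suppose $n_\ell$ bundles select line $\ell$. The overflow capacity gives $\sum_\ell(n_\ell-1)^+\le\lceil\Lambda_r\rceil$ within color $r$, and different colors use different lines. With $\Lambda=\sum_r\Lambda_r$, at most $2(\Lambda+\Delta)$ bundles therefore share a line with another bundle.

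Condition on Steps 2 and 3. Bundles of one color have distinct owners, so $X_\ell$ is binomial with at most $gq$ trials and success probability $1/q$. Its mean and variance are at most $g$. Hence
$$\mathbb E(X_\ell/g-1)^+\le g^{-1/2},\qquad\mathbb E\Lambda\le dq/\sqrt g.$$
Moving the point $h(v)$ changes $\Lambda$ by at most $b_v$, and $\sum_vb_v^2\le\Delta P\le P^{3/2}$ for large $P$. So $\Lambda\le dq/\sqrt g+P^{7/8}$, except with probability at most $\exp(-2P^{1/4})$.

Outside these two events, the number of leftover files is at most
$$P'=\left\lceil P(1-2\kappa+1/g)+2dq/\sqrt g+2\Delta+3P^{7/8}\right\rceil=o(P).$$

The client knows the leftover set before sending any query. It retrieves this set in parallel, using Lemma 2 with fresh randomness, size bound $P'$, and $t=\lceil3\log P\rceil+11$. If more than $P'$ files are leftover, it runs that scheme on the empty set and declares failure. For large $P$, the total failure probability is at most $1/(256P^3)$.

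### D. Proof of privacy

Fix $\Theta$ and a server $v$. Let $\nu$ be the distribution that gives each direction in $\mathcal D$ probability $(q-1)/q^2=\kappa/d$, and is blank otherwise.

The labels of the undesired files at $v$ are functions of $h$. Given $h(v)$, they are independent with distribution $\nu$.

The provisional labels of the desired files at $v$, counting blanks, are also independent with distribution $\nu$. Given the owners and bundles, the provisional labels of the $b_v$ bundles of $v$ form a uniformly random tuple of distinct directions.

We claim that the final labels of these bundles have the same conditional distribution, even given $h$. Condition on $h$, the owners and the bundles, which fixes the colors. The bundles of $v$ have distinct colors $r_1,\dots,r_{b_v}$. Given also the splitting of $\mathcal D$, their final labels are independent and uniform on $\mathcal D_{r_1},\dots,\mathcal D_{r_{b_v}}$. Averaging over the uniform splitting gives a uniformly random tuple of distinct directions, as claimed.

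Thus the final labels of the desired files at $v$ are independent with distribution $\nu$, and are independent of $h$. The whole label string at $v$ has distribution $\nu^{N-1}$ for every $\Theta$. The additional query from Lemma 2 is uniform whatever the leftover set is, so it is independent of this string. The tentative scheme is therefore private.

### E. Download

Each server returns $d+\sqrt{2P'}+O(\log P)=(1+o(1))\sqrt{P/2}$ bits. Lemma 1 now proves part (a).

### F. Extension to individual privacy

Put $\Delta=\lceil P^{1/4}+12P/N\rceil$. This is $o(\sqrt P)$ because $P=o(N^2)$. A uniformly random $\Theta$ has a vertex of degree greater than $\Delta$ with probability at most
$$N\binom{N-1}{\Delta+1}\left(\frac PK\right)^{\Delta+1}\le2P\left(\frac{2eP}{N\Delta}\right)^\Delta\le2P\,2^{-\Delta}=o(1).$$

The client uses Theorem 2 in this event, and part (a) otherwise. The expected download is $(1+o(1))N\sqrt{P/2}=(1+o(1))\sqrt{PK}$.

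Given which of the two schemes is used, $Q_v$ is independent of $\Theta$. The choice of scheme is invariant under permutations of the vertices, so each edge is desired with probability $P/K$ in either case. This proves (b).

**Remark.** This scheme reveals at most one bit about $\Theta$ to a server, and that bit is constant with probability $1-o(1)$. Hence it also satisfies $I(\Theta;Q_v)=o(1)$. $\square$

### G. Extension to node retrieval

Let $\Theta$ be the set of $P=N-1$ edges at a vertex $w$. Let $q$ be the smallest prime with $q\ge\sqrt N$, and let $\mathcal D$ contain all directions. Use a single color, so that $\Delta=1$, $g=d=q+1$ and $\kappa=1-q^{-2}$. Again $P\le dq=(1+o(1))P$.

We make two changes to the scheme.

- In Step 2, the edge $uw$ is owned by $u$ with probability $\kappa$, and otherwise has no owner.
- Server $w$ receives an independent label string with distribution $\nu^{N-1}$, and is omitted from the sums $Y_\ell$.

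Server $w$ stores no undesired file, so omitting it does not affect the cancellation. Every other server owns at most one edge, and $\mathbb EB=P/q^2$. Subsections C and D now apply, with $1-2\kappa+1/g$ replaced by $q^{-2}$. Each server returns $q+1+o(\sqrt N)$ bits, and Lemma 1 proves (c).

## VI. Converse Bounds

**Theorem 4.**

*(a) For every simple graph $G$ with $K$ edges and every $1\le P\le K$,*
$$D_P^{\rm ind}(G)\ge\frac{K}{\frac32+\sqrt{\frac14+\frac KP}}\ge\frac{\sqrt{PK}}{1+2\sqrt{P/K}}.$$

*(b) If $P\to\infty$ and $P=o(K)$, then $D_P^{\rm joint}(K_N)\ge(1-o(1))\sqrt{2PK}$.*

*(c) As $N\to\infty$, $D^{\rm node}(K_N)\ge(1-o(1))N^{3/2}$.*

Combining Theorems 1–4 gives our main conclusions.

**Corollary 1.** *For stars, and for simple graphs with $K\ge cN^2$ where $c>0$ is fixed, both $D_P^{\rm ind}$ and $D_P^{\rm joint}$ are $\Theta(\sqrt{PK})$, uniformly in $1\le P\le K$. If $P\to\infty$ and $P=o(K)$, then*
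$$\frac{D_P^{\rm ind}(K_N)}{\sqrt{PK}}\to1,\qquad\sqrt2-o(1)\le\frac{D_P^{\rm joint}(K_N)}{\sqrt{PK}}\le2+o(1).$$
*Moreover, $D^{\rm node}(K_N)=(1+o(1))N^{3/2}$. All the upper bounds are achieved with $L=1$.*

To prove Theorem 4, we hide from the client the files incident to a random set of servers. Varying the density of this set gives a differential inequality, which we then integrate.

### A. An inequality for fixed queries

Fix the demand and the queries, and measure entropy in units of $L$. For a vertex set $T$, define
$$f_v(T)=H\big(A_v\mid W_{vu}:vu\in E,\ u\notin T\big),\qquad d_v=H(A_v).$$
The function $f_v$ depends on the fixed data only through $Q_v$. It is non-decreasing, with $f_v(\emptyset)=0$ and $f_v([N])=d_v$.

It is also submodular. Indeed, for a neighbor $u\notin T$, the increment $f_v(T\cup\{u\})-f_v(T)$ is the mutual information between $A_v$ and $W_{vu}$, given the files $W_{vu'}$ with $u'\notin T\cup\{u\}$. Since the files are independent, this cannot increase when $T$ grows.

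Let $S$ be an ordered set of servers, and let $S_{<v}$ be the predecessors of $v$ in $S$. Let $\Theta_S$ consist of the desired edges with no endpoint in $S$, and let $\Theta_S(v)$ be the set of neighbors of $v$ in $\Theta_S$.

**Claim 1.**
$$\sum_{v\in S}\big(d_v-f_v(S_{<v})\big)+\sum_{v\notin S}\big(f_v(S\cup\Theta_S(v))-f_v(S)\big)\ge|\Theta_S|.\tag{1}$$

*Proof.* Let $Z$ consist of all files that neither touch $S$ nor belong to $\Theta_S$. By subadditivity,
$$H(A_{[N]}\mid Z)\le\sum_{v\in S}d_v+\sum_{v\notin S}f_v(S\cup\Theta_S(v)).$$
By correctness,
$$H(A_{[N]}\mid Z)=|\Theta_S|+H(A_{[N]}\mid Z,W_{\Theta_S}).$$

Expand the last term by the chain rule, taking first the servers outside $S$ and then those of $S$ in reverse order. In each term, condition further on all files of the servers already taken. These files determine the earlier answers, and conditioning cannot increase entropy. The term for $v\notin S$ is thus at least $f_v(S)$, and the term for $v\in S$ is at least $f_v(S_{<v})$. Comparing the two estimates gives (1). $\square$

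### B. Averaging over $S$

Give each server an independent uniform time $\tau_v\in[0,1]$, independent of the demand, the queries and the files. Let $S_\sigma=\{v:\tau_v<\sigma\}$, ordered by time. Averaging over the times and the queries, define
$$F(\sigma)=\sum_v\mathbb Ef_v(S_\sigma),\qquad\Phi(\sigma)=\int_0^\sigma(D-F(s))\,ds.$$
These are polynomials, with $F(0)=0$. For $S=S_\sigma$, the first sum in (1) has expectation $\Phi(\sigma)$, and the right side has expectation $P(1-\sigma)^2$.

Put $\partial_uf_v=f_v(S_\sigma\cup\{u\})-f_v(S_\sigma\setminus\{u\})$. This depends only on $Q_v$ and on the times other than $\tau_u$ and $\tau_v$. Differentiating $F$ gives
$$F'(\sigma)=\sum_v\sum_{u:\,uv\in E}\mathbb E\,\partial_uf_v .$$
By submodularity, the term of a server $v\notin S_\sigma$ in (1) is at most
$$\sum_{u:\,uv\in\Theta,\ u\notin S_\sigma}\partial_uf_v.\tag{2}$$

**Claim 2.** *Suppose $a>0$, $b\ge0$, and for all $\sigma\in[0,1]$,*
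$$\Phi(\sigma)+b+a(1-\sigma)^2F'(\sigma)\ge P(1-\sigma)^2.\tag{3}$$
*Then, with $\lambda=\frac12+\sqrt{\frac14+\frac1a}$,*
$$D+b\lambda\ge\frac P{a(\lambda+1)}.$$

*Proof.* We have $\lambda>1$ and $a\lambda(\lambda-1)=1$. Also $\Phi''=-F'$, $\Phi(0)=0$ and $\Phi'(0)=D$. Integrating by parts twice gives
$$\int_0^1(1-\sigma)^\lambda F'\,d\sigma=D-\lambda(\lambda-1)\int_0^1(1-\sigma)^{\lambda-2}\Phi\,d\sigma.$$
Multiply (3) by $(1-\sigma)^{\lambda-2}$ and integrate over $[0,1]$. The terms containing $\Phi$ cancel, leaving
$$aD+\frac b{\lambda-1}\ge\frac P{\lambda+1}.$$
Dividing by $a$ proves the claim. $\square$

### C. Individual privacy

Individual privacy gives $\Pr(uv\in\Theta\mid Q_v)=P/K$. The event $u,v\notin S_\sigma$ has probability $(1-\sigma)^2$ and is independent of $(\Theta,\partial_uf_v)$. By (2), the second sum in (1) therefore has expectation at most $(P/K)(1-\sigma)^2F'(\sigma)$.

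So (3) holds with $a=P/K$ and $b=0$. Claim 2 gives $D\ge K/(\lambda+1)$, which is the first inequality in (a). The second follows from $\lambda+1\le2+\sqrt{K/P}$.

### D. Joint privacy and node retrieval

Under joint privacy, neither $D$ nor the distribution of any $Q_v$ depends on the demand. We may therefore choose an unfavorable demand distribution.

Let $j=\lceil2P/N\rceil$. For large $N$ we have $j\le N/2$, so $j(N-j)\ge P$. Draw a uniform $j$-subset $J\subset[N]$, and let $\Theta$ be a uniform $P$-subset of the edges between $J$ and its complement. Each $Q_v$ is independent of $(J,\Theta)$.

We bound the second sum in (1) in two parts.

- For $v\in J$, bound the term by $d_v$. These terms contribute at most $jD/N$ in expectation.
- For $v\notin J$, use (2). By symmetry, each ordered pair $(v,u)$ satisfies $uv\in\Theta$ and $u\in J$ with probability $P/(2K)$.

Hence (3) holds with $a=P/(2K)$ and $b=jD/N$. Claim 2 yields
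$$D\left(1+\frac{j\lambda}N\right)\ge\frac{2K}{\lambda+1},\qquad\lambda=\frac12+\sqrt{\frac14+\frac{2K}P}.\tag{4}$$
When $P\to\infty$ and $P=o(K)$, we have $\lambda+1=(1+o(1))\sqrt{2K/P}$ and $j\lambda/N=O(\sqrt P/N+1/\sqrt P)=o(1)$. This proves (b).

For node retrieval, take $j=1$ and $P=N-1$. Then $\Theta$ is the set of all edges at a uniformly random vertex, so the same argument gives (4). Now $\lambda=(1+o(1))\sqrt N$, which proves (c).

## VII. Discussion

On dense graphs and stars, the download per privately retrieved file falls as $\sqrt{K/P}$, and files of one bit suffice to achieve this. For $P\to\infty$ and $P=o(K)$, the individually private capacity of the complete graph is $(1+o(1))\sqrt{P/K}$. This is asymptotically the largest among all simple graphs with $K$ edges.

We have not determined the leading constant under joint privacy on $K_N$, which lies in $[\sqrt2,2]$, or the leading constant for stars. The bound $\sqrt{PK}$ is also not of the right order for every graph. On a perfect matching, for instance, one file already costs $K$. It would be interesting to find the dependence on $P$ for other sparse graphs. Finally, our schemes need the whole demand set in advance. We do not know whether the square-root law on $K_N$ survives when each file must be delivered before the next one is chosen.

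## Appendix A: Proof of Lemma 1

The idea is to make null queries at least as likely as failure. The bias caused by conditioning on success can then be corrected by replacing some null queries with dummy queries.

*1. An auxiliary scheme.* This is a variant of the schemes with one random coefficient per file [3], [7]. Put $\pi=1/(16P)$ and $k'=P+\lceil\log(64P)\rceil\le8P$.

Each server is independently *silent* with probability $\pi$, in which case it receives $\phi$. Every other server $v$ receives vectors $c_{vu}\in\mathbb F_2^{k'}$, $u\ne v$, and returns $\sum_uc_{vu}W_{vu}$. For silent $v$ we write $c_{vu}=0$. The vectors are chosen as follows.

- If $uv\notin\Theta$ and neither endpoint is silent, then $c_{vu}=c_{uv}$ is a fresh uniform vector. If an endpoint is silent, both vectors are zero.
- If $uv\in\Theta$, each non-silent endpoint is treated independently. Its vector is *erased* (set to zero) with probability $\pi$, and is otherwise a fresh uniform vector.

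A non-silent server sees independent vectors, each set to zero with probability $\pi$ and otherwise uniform. This holds for every $\Theta$, so the scheme is private.

The sum of all answers is $\sum_{uv\in\Theta}(c_{vu}+c_{uv})W_{uv}$. The probability that some desired edge is silent or erased at each of its two endpoints is at most $P(2\pi)^2=\pi/4$. Otherwise the coefficient vectors in this sum are independent and uniform, so they are linearly dependent with probability at most $2^{P-k'}\le\pi/4$. The auxiliary scheme thus fails with probability at most $\pi/2$.

*2. Mixing.* Run the auxiliary scheme with probability $\eta=2\varepsilon/\pi=1/(8P^2)$, and the given scheme otherwise. The mixture has the following properties.

- It is private on $\mathcal F$. Write $\mu_v$ for the distribution of $Q_v$.
- Its cost is at most $C+\eta Nk'\le C+N/P$.
- It fails with probability at most $\varepsilon+\eta\pi/2=2\varepsilon$.
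- Every server has $\mu_v(\phi)\ge\eta\pi=2\varepsilon$.

*3. Conditioning and dummy queries.* For each query $\omega\ne\phi$, define
$$\mu_v^*(\omega)=\frac{\mu_v(\omega)}{1-2\varepsilon}.$$
These values sum to at most one, because $\mu_v(\phi)\ge2\varepsilon$. Give the remaining mass to $\phi$.

For a given $\Theta$, the client samples its randomness in the mixed scheme conditioned on success. The resulting query distribution $\mu_{v,\Theta}$ satisfies $\mu_{v,\Theta}(\omega)\le\mu_v^*(\omega)$ for all $\omega\ne\phi$, and
$$\sum_{\omega\ne\phi}\big(\mu^*_v(\omega)-\mu_{v,\Theta}(\omega)\big)\le\mu_{v,\Theta}(\phi).$$
Whenever the sampled query to $v$ is $\phi$, the client replaces it by $\omega\ne\phi$ with probability
$$\frac{\mu_v^*(\omega)-\mu_{v,\Theta}(\omega)}{\mu_{v,\Theta}(\phi)},$$
and ignores the answer.

The query to $v$ now has distribution exactly $\mu^*_v$ for every $\Theta\in\mathcal F$, and decoding always succeeds. The cost is that of the mixture divided by $1-2\varepsilon$, which proves the lemma. $\square$
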